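# Sharp growth and convexity conditions for generic convergence in consistent stochastic feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequences of measurable families of bounded nonexpansive self-mappings of a closed convex set, all of which fix a bounded convex nonexpansive retract $F$. For uniformly bounded sequences, Barshad, Reich and Zaslavski proved that the products of the means converge to a retraction onto $F$, generically in the topologies of uniform convergence. We determine how far uniform boundedness can be relaxed. If the $n$th family has size $O(D_n)$, where $D_n\ge1$, then generic convergence holds in all Banach spaces if and only if $\sum 1/D_n=\infty$. When the series converges, an explicit norm on $\mathbb R^4$ yields a whole ball of problems, each with solution set $F$, for which the method diverges from every starting point outside a hyperplane. No growth restriction is needed if $F$ is a segment, or if the logarithm of the modulus of convexity is integrable. Among nondecreasing lower bounds for the modulus that vanish to infinite order at zero, this integrability condition is best possible, even for $C^\infty$ norms on $\mathbb R^5$ arbitrarily close to the Euclidean norm.

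**Keywords.** Baire category; Infinite product; Modulus of convexity; Nonexpansive retract; Stochastic feasibility problem.

## 1. Introduction and background

Let $(X,\|\cdot\|)$ be a real Banach space and let $F\subset K$ be nonempty, closed and convex subsets of $X$. We call $(X,K,F)$ an *admissible triple* if $F$ is bounded and there is a nonexpansive retraction $P$ of $K$ onto $F$. A mapping *fixes* $F$ if it fixes every point of $F$. We write $d(x,F)$ for the distance from $x$ to $F$. The set of nonexpansive self-mappings of $K$ with bounded range is denoted by $\mathscr N$, and it carries the metric $\rho(A,B)=\sup_{x\in K}\|Ax-Bx\|$.

Fix a probability space $(\Omega,\mathscr A,\mu)$. Following [2], let $\mathscr N_\Omega^{(F)}$ consist of the families $T:\Omega\to\mathscr N$ such that $\sup_{\omega,x}\|T(\omega)x\|<\infty$, each function $\omega\mapsto T(\omega)x$ is strongly measurable, and $T(\omega)$ fixes $F$ for almost every $\omega$. The *mean*
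$$\widetilde Tx=\int_\Omega T(\omega)x\,d\mu(\omega)$$
belongs to $\mathscr N$ and fixes $F$. Let $\mathscr M_\Omega^{(F)}$ be the set of all sequences $S=\{S_n\}_{n=1}^\infty$ in $\mathscr N_\Omega^{(F)}$. The stochastic feasibility problem for $S$ asks for an *almost common fixed point*, that is, a point fixed by $S_n(\omega)$ for all $n$ and almost all $\omega$.

A *control* is a mapping $r:\mathbb N\to\mathbb N$, where $\mathbb N=\{1,2,\dots\}$. The method associated with $r$ forms the products
$$S_n^r=\widetilde S_{r(n)}\cdots\widetilde S_{r(1)}.$$
We denote by $\mathscr C_r$ the set of those $S\in\mathscr M_\Omega^{(F)}$ for which $S^r_n$ converges, uniformly on $K$, to a nonexpansive retraction onto $F$.

We use the three topologies of [2]. The weak topology $\tau_1$ is generated by the pseudo-metrics $\rho(\widetilde S_n,\widetilde T_n)$, $n\in\mathbb N$. The strong topology $\tau_2$ and the finer topology $\tau_3$ are generated by
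$$\rho_2(S,T)=\sup_n\rho(\widetilde S_n,\widetilde T_n),\qquad \rho_3(S,T)=\sup_{n,\omega}\rho(S_n(\omega),T_n(\omega)).$$
These distances may be infinite, and $\rho_2\le\rho_3$. Both are complete. For $\rho_2$, the limit of a Cauchy sequence can be taken to be independent of $\omega$.

A *growth rate* is a sequence $D=\{D_n\}_{n=1}^\infty$ in $[1,\infty)$. Put
$$\mathscr M_2(D)=\Big\{S\in\mathscr M_\Omega^{(F)}:\sup_{n,x}\frac{\|\widetilde S_nx\|}{D_n}<\infty\Big\},\qquad
\mathscr M_3(D)=\Big\{S\in\mathscr M_\Omega^{(F)}:\sup_{n,\omega,x}\frac{\|S_n(\omega)x\|}{D_n}<\infty\Big\}.$$
For $i=2,3$, any sequence at finite $\rho_i$-distance from an element of $\mathscr M_i(D)$ belongs to $\mathscr M_i(D)$. Hence $\mathscr M_i(D)$ is open and closed in $\tau_i$, and it is a Baire space.

Iteration of means was used for stochastic feasibility by Butnariu and Flåm [5]. Generic convergence goes back to De Blasi and Myjak [6] for powers and to Reich and Zaslavski [9] for infinite products. Gabour, Reich and Zaslavski [8] treated the stochastic problem on a bounded set $K$. Barshad, Reich and Zaslavski [2] allowed $K$ to be unbounded and later studied the problem by means of porosity [3]. Their Theorems 2.6 and 2.7 in [2] give generic convergence to a retraction with respect to $\tau_2$ and $\tau_3$ for uniformly bounded sequences, which is the case $D_n\equiv1$. (They also pass to certain closures. An element of such a closure has the same means as an element of $\mathscr M_\Omega^{(F)}$, so this does not affect the products.)

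Other generic results on unbounded domains concern weak ergodicity [10], or single mappings under metrics weaker than the uniform one [1]. It is noted in [1, Remark 2.9] that the usual approximation by strict contractions breaks down in the uniform metric. A similar difficulty arises here: the perturbation $(1-\gamma)S_n+\gamma P$ used in [2] is not small when the ranges of the $S_n$ grow. We ask whether generic convergence itself fails in that case.

The answer involves the modulus of convexity
$$\delta_X(\varepsilon)=\inf\Big\{1-\Big\|\frac{x+x'}2\Big\|:\ \|x\|,\|x'\|\le1,\ \|x-x'\|\ge\varepsilon\Big\},\qquad 0\le\varepsilon\le2.$$
We shall use the fact that $\delta_X(\varepsilon)/\varepsilon$ is nondecreasing on $(0,2]$ when $\dim X\ge2$; see [7].

Finally, a set is *porous* if there are $\alpha,\varepsilon_0>0$ such that every ball of radius $\varepsilon\le\varepsilon_0$ contains a ball of radius $\alpha\varepsilon$ that misses the set. A countable union of porous sets is *$\sigma$-porous*, and is in particular meager.

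## 2. Statements of the main results

We give two sufficient conditions for generic convergence, followed by two examples which show that they are sharp. The first condition comes from a simple modification of the perturbation in [2, 9]. The other three theorems require different arguments.

**Theorem 2.1.** *Let $(X,K,F)$ be admissible, and let the growth rate $D$ and the control $r$ satisfy*
$$\sum_{n=1}^\infty\frac1{D_{r(n)}}=\infty.\tag{2.1}$$
*Then $\mathscr C_r\cap\mathscr M_i(D)$ is a dense $G_\delta$ subset of $(\mathscr M_i(D),\tau_i)$ for $i=2,3$.*

**Theorem 2.2.** *Let $(X,K,F)$ be admissible. Assume that $F$ is a point or a segment, or that*
$$\int_0^2\log\frac1{\delta_X(\varepsilon)}\,d\varepsilon<\infty.\tag{2.2}$$
*Then the complement of $\bigcap_r\mathscr C_r$ in $\mathscr M_\Omega^{(F)}$ is $\sigma$-porous with respect to both $\rho_2$ and $\rho_3$. The intersection is taken over all controls.*

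Condition (2.2) holds whenever the modulus of convexity is of power type. Thus no growth restriction is needed in Hilbert spaces or in $L^p$, $1<p<\infty$.

Both examples live in $\mathbb R^m\times\mathbb R^2$. We write its points as $(y,z)$ or $(y,t,s)$, where $z=(t,s)$, and we denote Euclidean norms by $|\cdot|$. Put
$$E=\{y\in\mathbb R^m:|y|\le1\},\quad Z=\mathbb R\times[-1,1],\quad K=E\times Z,\quad F=E\times\{0\}.\tag{2.3}$$
Let $[t]_L$ be the point of $[-L,L]$ nearest to $t$. For a growth rate $D$, define $A^D=\{A_n\}_{n=1}^\infty$ by
$$A_n(\omega)(y,t,s)=\big(y,\,-[t]_{400D_n},\,-s\big).$$

**Theorem 2.3.** *Let $m=2$ and equip $X=\mathbb R^4$ with the norm given by*
$$\|(y,t,s)\|^4=\max\Big\{|y|^4,\ \ y_1^4+t^4,\ \ y_2^4+s^4,\ \ \tfrac14(y_1+y_2)^4+2(s+t)^4+(s-2t)^4\Big\}.\tag{2.4}$$
*Then the triple defined by (2.3) is admissible. For every growth rate $D$ we have $A^D\in\mathscr M_3(D)$, and every $S\in\mathscr M_\Omega^{(F)}$ with $\rho_2(S,A^D)\le1$ has the following properties.*

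*(1) The fixed point set of each $\widetilde S_n$ is $F$, and so is the set of almost common fixed points of $S$.*

*(2) For every control $r$ and every $x=(y,t,s)\in K$, the last coordinate of $S_n^rx$ equals $(-1)^n\lambda_ns$, where*
$$\exp\Big(-\sum_{k=1}^n\frac1{D_{r(k)}}\Big)\le\lambda_n\le1.$$
*In particular, if (2.1) fails and $s\neq0$, then $\{S_n^rx\}$ diverges and $\inf_nd(S_n^rx,F)>0$.*

Here $F$ is a disc. By Theorem 2.2, its dimension cannot be lowered.

We call $\delta:(0,2]\to(0,1]$ a *flat modulus* if it is nondecreasing and $\delta(\varepsilon)=O(\varepsilon^N)$ as $\varepsilon\to0$ for every $N$.

**Theorem 2.4.** *Let $\delta$ be a flat modulus with $\int_0^2\log(1/\delta(\varepsilon))\,d\varepsilon=\infty$, and let $0<\eta\le1/2$. There is a norm on $X=\mathbb R^5$, of class $C^\infty$ away from the origin, such that*
$$(1-\eta)|x|\le\|x\|\le(1+\eta)|x|\ \text{ for all }x,\qquad \delta_X(\varepsilon)\ge\delta(\varepsilon)\ \text{ for all small }\varepsilon>0,\tag{2.5}$$
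*and all the conclusions of Theorem 2.3 hold with $m=3$.*

**Corollary 2.5.** *Fix $i\in\{2,3\}$ and use the topology $\tau_i$.*

*(1) Given $D$ and $r$, the set $\mathscr C_r\cap\mathscr M_i(D)$ is residual in $\mathscr M_i(D)$ for every admissible triple if and only if (2.1) holds.*

*(2) Given $D$, the property in (1) holds for every control if and only if $D$ is bounded.*

*(3) Given a flat modulus $\delta$, the set $\mathscr C_{\mathrm{id}}$ is residual in $\mathscr M_\Omega^{(F)}$ for every admissible triple with $\delta_X\ge\delta$ near zero if and only if $\int_0^2\log(1/\delta(\varepsilon))\,d\varepsilon<\infty$.*

Thus, in general Banach spaces, the generic convergence in [2, Theorem 2.6] with respect to $\tau_2$ and $\tau_3$ survives growth of order $n\log n$, but not growth of order $n\log^2n$. In [2, Theorem 2.7], which concerns all controls, no unbounded growth rate is allowed. The assumption that $\delta_X(\varepsilon)\ge\exp(-\varepsilon^{-\alpha})$ near zero, where $\alpha>0$, removes all growth restrictions exactly when $\alpha<1$.

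## 3. Auxiliary results

If $A:K\to K$ is nonexpansive and fixes $F$, then
$$d(Ax,F)\le d(x,F),\qquad\|Ax-x\|\le2d(x,F).\tag{3.1}$$
The first lemma is a version of the standard argument in [2, 9]. It shows that membership in $\mathscr C_r$ already implies the stability asserted in [2].

**Lemma 3.1.** *Let $(X,K,F)$ be admissible, fix a control $r$, and put $e_n(S)=\sup_{x\in K}d(S_n^rx,F)$. Then $S\in\mathscr C_r$ if and only if $e_n(S)\to0$, and $\mathscr C_r$ is a $G_\delta$ set in $\tau_1$.*

*If $S\in\mathscr C_r$ and $Q=\lim S_n^r$, then the set of almost common fixed points of $S$ is $F$. Moreover, for each $\varepsilon>0$ there are $N$ and a $\tau_1$-neighborhood $U$ of $S$ such that $\rho(T_n^r,Q)<\varepsilon$ for all $T\in U$ and $n\ge N$.*

*Proof.* By (3.1), the finite numbers $e_n(S)$ are nonincreasing and $\rho(S_k^r,S_n^r)\le2e_n(S)$ for $k\ge n$. This gives the stated equivalence. The inequality
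$$\rho(S_n^r,T_n^r)\le\sum_{k=1}^n\rho(\widetilde S_{r(k)},\widetilde T_{r(k)})$$
shows that $e_n$ is $\tau_1$-continuous. Hence $\mathscr C_r=\bigcap_k\bigcup_n\{e_n<1/k\}$ is a $G_\delta$ set.

Let $S\in\mathscr C_r$. An almost common fixed point is fixed by $Q$, and so it lies in $F$. Choose $N$ with $e_N(S)<\varepsilon/7$ and let $U=\{T:\rho(T_N^r,S_N^r)<\varepsilon/7\}$. For $T\in U$ and $n\ge N$ we have $e_N(T)<2\varepsilon/7$, and therefore
$$\rho(T_n^r,Q)\le2e_N(T)+\varepsilon/7+2e_N(S)<\varepsilon.\qquad\square$$

### 3.1. Auxiliary results for Theorem 2.2

In this subsection the hypotheses of Theorem 2.2 hold, and $\Delta=\operatorname{diam}F$. We construct a nonexpansive mapping that pushes every point towards $F$ and stays at a bounded distance from the identity $I$.

**Lemma 3.2.** *There are $c\in F$, $R\ge1+\Delta$ and a mapping $P_1:K\to F$ fixing $F$ such that $H=\frac12(I+P_1)$ is nonexpansive and $P_1x=c$ whenever $\|x-c\|\ge R$.*

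*Proof.* If $F=\{c\}$, take $P_1\equiv c$. If $F$ is a segment with endpoints $c\ne c'$, take $R=1+2\Delta$ and
$$P_1x=c+\max\{0,\Delta-\|x-c'\|\}\,\frac{c'-c}{\Delta}.$$
In both cases $P_1$ itself is nonexpansive.

In the remaining case we have $\Delta>0$, $\dim X\ge2$ and (2.2). For $0<u\le1$, set
$$L(u)=\inf_{0<\varepsilon\le2}\frac{\max\{u,\delta_X(\varepsilon)\}}{\varepsilon},\qquad \ell(u)=\sup\{\varepsilon\in[0,2]:\delta_X(\varepsilon)\le u\}.$$
The function $L$ is positive and nondecreasing, and $\ell(u)>0$ because $\delta_X(\varepsilon)\le\varepsilon/2$.

We claim that $L(u)\ge u/\ell(u)$. The required estimate is clear for $\varepsilon\le\ell(u)$. If $\ell(u)<\varepsilon'\le\varepsilon$, then $\delta_X(\varepsilon)/\varepsilon\ge\delta_X(\varepsilon')/\varepsilon'>u/\varepsilon'$, and we let $\varepsilon'\downarrow\ell(u)$. The claim and Tonelli's theorem give
$$\int_0^1\frac{du}{L(u)}\le\int_0^1\frac{\ell(u)}u\,du=\int_0^2\log\frac1{\delta_X(\varepsilon)}\,d\varepsilon<\infty.$$
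Hence $\Gamma(u)=\Delta\int_0^u dv/L(v)$ is continuous and strictly increasing on $[0,1]$. Let $\psi$ be its inverse, extended by the value $1$ on $[\Gamma(1),\infty)$. Then $\psi(0)=0$. Since $L$ is nondecreasing,
$$\Delta\,(\psi(a)-\psi(a'))\le L(\psi(a))\,(a-a')\qquad(0\le a'<a).\tag{3.2}$$

Choose any $c\in F$, put $R=1+\Delta+\Gamma(1)$, and define
$$P_1x=Px+\psi(\|x-Px\|)\,(c-Px).$$
This mapping takes values in $F$, fixes $F$, and equals $c$ when $\|x-c\|\ge R$.

To see that $H$ is nonexpansive, let $x\neq x'$ be points of $K$ with $a=\|x-Px\|\ge a'=\|x'-Px'\|$. Put
$$u=\psi(a),\quad u'=\psi(a'),\quad v=x-x',\quad w=Px-Px',\quad\varepsilon=\|v-w\|/\|v\|.$$
Then $\|w\|\le\|v\|$ and $a-a'\le\varepsilon\|v\|$. By (3.2) and the definition of $L$,
$$\Delta(u-u')\le\max\{u,\delta_X(\varepsilon)\}\,\|v\|.$$
Since
$$Hx-Hx'=(1-u)\frac{v+w}2+\frac u2\,v+\frac{u-u'}2\,(c-Px'),$$
we obtain
$$\frac{\|Hx-Hx'\|}{\|v\|}\le1-\Big((1-u)\delta_X(\varepsilon)+\frac u2\Big)+\frac12\max\{u,\delta_X(\varepsilon)\}.$$
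The expression in large parentheses is at least $u/2$. It is also at least $\delta_X(\varepsilon)/2$, because $\delta_X\le1$. The right-hand side is therefore at most $1$. $\square$

**Lemma 3.3.** *There is a nonexpansive mapping $G:K\to K$ fixing $F$ such that, for all $x\in K$,*
$$\|Gx-x\|\le R,\qquad d(Gx,F)\le d(x,F)-\tfrac12\min\{1,d(x,F)\}.$$

*Proof.* After a translation we may assume that $c=0$. Put
$$Gx=x-\frac{R}{2\max\{R,\|x\|\}}\,(x-P_1x).$$
The point $Gx$ is a convex combination of $x$ and $P_1x$, so $G$ maps $K$ into $K$ and fixes $F$. Also, $\|Gx-x\|\le(R+\Delta)/2\le R$.

On $\{x\in K:\|x\|\le R\}$ we have $G=H$. On $\{x\in K:\|x\|\ge R\}$ it is the familiar radial mapping $Gx=x-Rx/(2\|x\|)$. If $a=\|x\|\ge a'=\|x'\|\ge R$, then
$$\|Gx-Gx'\|\le\Big(1-\frac R{2a}\Big)\|x-x'\|+\frac R{2a}(a-a')\le\|x-x'\|.$$
Every segment in $K$ splits into at most three subsegments, each contained in one of these two regions. Thus $G$ is nonexpansive.

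Write $d=d(x,F)$. The function $d(\cdot,F)$ is convex and $\|x\|\le d+\Delta$. Since $R\ge1+\Delta$, it follows that
$$d-d(Gx,F)\ge\frac{Rd}{2\max\{R,d+\Delta\}}\ge\frac12\min\{1,d\}.\qquad\square$$

### 3.2. Auxiliary results for Theorem 2.3

For the rest of Section 3, the sets $K$ and $F$ are given by (2.3). Put
$$q_1(t,s)=t^4,\qquad q_2(t,s)=s^4,\qquad q_3(t,s)=2(s+t)^4+(s-2t)^4.$$
Each $q_j^{1/4}$ is a seminorm, and $q_3^{1/4}$ is a norm. Moreover,
$$q_j(0,s)\le q_j(t,s).\tag{3.3}$$
For $j=3$, this follows from convexity and the identity $s=\frac23(s+t)+\frac13(s-2t)$.

Both of our norms will have the following properties.

**(N1)** For all $y,t,s$, we have $\|(y,-t,-s)\|=\|(y,t,s)\|\ge\|(y,0,s)\|$ and $\|(0,t,0)\|\ge|t|/2$.

**(N2)** If $\zeta,\zeta'\in\mathbb R^2$ and $\|(y,\zeta')\|\le\|(y,\zeta)\|$ for all $y\in\mathbb R^m$, then $q_j(\zeta')\le q_j(\zeta)$ for $j=1,2,3$.

**(N3)** Every nonexpansive mapping $B:K\to K$ fixing $F$ has the form $B(y,z)=(y,\beta(z))$.

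The next lemma contains the mechanism of the examples. A mapping that shrinks the width of the strip $Z$ must also shrink the strip along its entire length, at a comparable rate.

**Lemma 3.4.** *Assume (N2) and (N3), and let $B:K\to K$ be nonexpansive and fix $F$. Then $\beta(t,s)=(\beta_1(t),\beta_2(s))$, where $\beta_1$ and $\beta_2$ are $1$-Lipschitz and vanish at zero. Furthermore,*
$$q_j(\beta(z)-\beta(z'))\le q_j(z-z')\qquad(z,z'\in Z,\ j=1,2,3),\tag{3.4}$$
*and for all $L\ge4$ and $|s|\le1$,*
$$|s-\beta_2(s)|\le\frac{100\,|s|}{L}\,\max_{|t|\le L}|t-\beta_1(t)|.\tag{3.5}$$

*Proof.* Put $\zeta=z-z'$ and $\varphi(u)=\beta(z'+u\zeta)$ for $0\le u\le1$. The function $\varphi$ is Lipschitz. Let $u\in(0,1)$ be a point of differentiability and let $y\in\mathbb R^m$. For small $\sigma>0$, the points $(\sigma y,z'+(u+\sigma)\zeta)$ and $(0,z'+u\zeta)$ lie in $K$. Applying $B$ to them, dividing by $\sigma$ and letting $\sigma\to0$, we get
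$$\|(y,\varphi'(u))\|\le\|(y,\zeta)\|.$$
By (N2), $q_j(\varphi'(u))^{1/4}\le q_j(\zeta)^{1/4}$. Integration gives (3.4). The cases $j=1,2$, together with $\beta(0)=0$, give the assertions about $\beta_1$ and $\beta_2$.

Set $u_1(t)=t-\beta_1(t)$ and $u_2(s)=s-\beta_2(s)$. Fix $s\ne0$ and note that $su_2(s)\ge0$. Applying (3.4) to $(t+4s,s)$ and $(t,0)$ yields
$$q_3\Big((4s,s)-\big(u_1(t+4s)-u_1(t),\,u_2(s)\big)\Big)\le q_3(4s,s).$$
The function $q_3$ is convex and $\nabla q_3(4s,s)=s^3(3744,-372)$. Hence
$$372\,|u_2(s)|\le3744\,\operatorname{sgn}(s)\,\big(u_1(t+4s)-u_1(t)\big)\qquad(t\in\mathbb R).$$
Let $k=\lfloor L/(4|s|)\rfloor$, so that $k\ge L/(8|s|)$. Summing over $t=0,4s,\dots,4(k-1)s$, we obtain $372k|u_2(s)|\le3744|u_1(4ks)|$. Since $|4ks|\le L$ and $8\cdot3744/372<100$, this proves (3.5). $\square$

**Lemma 3.5.** *The norm (2.4) satisfies (N1)–(N3).*

*Proof.* Let $v_1=(1,0)$, $v_2=(0,1)$ and $v_3=(1,1)/\sqrt2$. Then
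$$\|(y,z)\|^4=\max\Big\{|y|^4,\ \max_{j}\big(\langle y,v_j\rangle^4+q_j(z)\big)\Big\}.$$
Property (N1) follows from this formula and (3.3). For fixed $\zeta$ and small $\sigma>0$ we have $\|(v_j,\sigma\zeta)\|^4=1+\sigma^4q_j(\zeta)$. Taking $y=v_j/\sigma$ therefore gives (N2).

To prove (N3), let $0<\lambda\le1$. Call a Euclidean unit vector $v$ *good* if the line $\mathbb Rv$ makes an angle of at least $\lambda/4$ with each line $\mathbb Rv_j$. For such $v$,
$$1-\langle v,v_j\rangle^4\ge\sin^2(\lambda/4)\ge\lambda^2/64.$$
Since $q_j(\zeta)\le33|\zeta|^4$ and $33\cdot64<7^4$, it follows that
$$\|(\pm\lambda v,\zeta)\|=\lambda\qquad\text{if $v$ is good and }|\zeta|\le\lambda^{3/2}/7.\tag{3.6}$$

Write $B(y,z)=(h(y,z),\beta(y,z))$. Suppose that $h(\cdot,z)$ is the identity on $\{|y|^2\le a\}$, where $a\le1$, and that $z'\in Z$ satisfies $|z'-z|\le\lambda^{3/2}/7$. We claim that $h(\cdot,z')$ is the identity on $\{|y|^2\le a-3\lambda^2\}$.

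Take $y$ in the latter set and a unit vector orthogonal to $y$. The directions within angle $\lambda$ of this vector form an arc of length $2\lambda<\pi$. Each line $\mathbb Rv_j$ excludes a part of this arc of length at most $\lambda/2$, so the arc contains a good vector $v$. We have $|\langle y,v\rangle|\le\lambda$, whence $|y\pm\lambda v|^2\le a$. Comparing $B(y,z')$ with $B(y\pm\lambda v,z)$ and using (3.6), we get
$$|h(y,z')-(y\pm\lambda v)|\le\lambda$$
for both signs. This forces $h(y,z')=y$ and proves the claim.

Given $z\in Z\setminus\{0\}$, divide the segment from $0$ to $z$ into $n$ equal parts, with $n$ large. Apply the claim $n$ times with $\lambda=(7|z|/n)^{2/3}$, starting from $h(y,0)=y$. We find that $h(y,z)=y$ whenever
$$|y|^2\le1-3(7|z|)^{4/3}n^{-1/3}.$$
Letting $n\to\infty$ and using continuity, we conclude that $h(y,z)=y$ on $K$.

Finally, if $y-y'$ is parallel to $v_j$, then nonexpansiveness gives
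$$|y-y'|^4+q_j\big(\beta(y,z)-\beta(y',z)\big)\le|y-y'|^4.$$
So the first component of $\beta(\cdot,z)$ is constant in the directions $v_1$ and $v_3$, and the second is constant in the directions $v_2$ and $v_3$. Both are locally constant in the interior of $E$, and hence constant on $E$. $\square$

### 3.3. Auxiliary results for Theorem 2.4

Let $\delta$ and $\eta$ be as in Theorem 2.4, and put $\eta_0=\eta/7$. We start from a three-dimensional space with no norm-one projection of rank two. Such spaces are known to be typical [4]. We include a dimension count that gives the regularity we need.

**Lemma 3.6.** *There are a strictly convex norm $\nu$ on $\mathbb R^3$, smooth away from the origin, and an even $C^\infty$ function $\theta$ on $\mathbb R^3$ with the following properties.*

*(1) The function $\theta(y)-\frac12|y|^2$ is convex, $\big|\theta(y)-|y|^2\big|\le\eta_0|y|^2$, and $\{\theta\le1\}=\{\nu\le1\}$.*

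*(2) Let $v^*$ denote the norming functional of a $\nu$-unit vector $v$. There are a finite set $V$ of $\nu$-unit vectors and numbers $\lambda,\kappa\in(0,1]$ such that, for every $y\in E$ and $c\in\mathbb R^3$, some $v\in V$ satisfies*
$$y+\lambda v\in E,\qquad v^*(c)\le-\kappa\,\nu(c).$$

*Proof.* The homogeneous polynomials $p$ of degree six on $\mathbb R^3$ form a space of dimension $28$. Let $\Pi$ be a two-dimensional subspace and let $c\notin\Pi$. The linear mapping $p\mapsto(\partial_cp)|_\Pi$ is onto the six-dimensional space of quintic forms on $\Pi$. Indeed, if $l$ is linear, $l|_\Pi=0$ and $l(c)=1$, then $lq$ is mapped to $q|_\Pi$.

The kernels of these mappings form a smooth vector bundle of rank $22$ over the four-dimensional manifold of pairs $(\Pi,\mathbb Rc)$. Since $22+4<28$, their union has measure zero. Choose $p$ outside this union and close to $|y|^6$. Put
$$\nu=p^{1/6},\qquad\theta(y)=|y|^2+\xi(y)\big(p(y)^{1/3}-|y|^2\big).$$
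Here $\xi:\mathbb R^3\to[0,1]$ is a fixed even $C^\infty$ function that equals $0$ for $|y|\le1/4$ and $1$ for $|y|\ge1/2$.

As $p\to|y|^6$, the function $p^{1/3}-|y|^2$ tends to zero in $C^2$ on $\{1/4\le|y|\le1\}$. By homogeneity, the Hessian of $\theta$ tends to $2I$ uniformly on $\mathbb R^3$. So the first two assertions of (1) hold when $p$ is close enough to $|y|^6$. The third holds as well, because $\theta=\nu^2$ for $|y|\ge1/2$ and both functions are less than $1$ elsewhere. In particular, $\nu$ is a strictly convex norm.

For (2), let $y\in E$ and $\nu(c)=1$. We first find a $\nu$-unit vector $v$ and $\lambda>0$ with
$$|y+\lambda v|<1,\qquad v^*(c)<0.\tag{3.7}$$
If $|y|<1$, take $v=-c$. If $|y|=1$, it suffices to find $v$ with $\langle v,y\rangle<0$ and $v^*(c)<0$. Suppose that there is none. By continuity and the identity $(-v)^*=-v^*$, we then have $v^*(c)=0$ for every $\nu$-unit vector $v$ in $\Pi=y^\perp$. This implies $c\notin\Pi$, since $c^*(c)=1$. As $v^*$ is the derivative of $\nu$ at $v$, it also implies $(\partial_cp)|_\Pi=0$. This contradicts the choice of $p$.

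The inequalities (3.7) persist, with a uniform margin, in a neighborhood of $(y,c)$. A finite subcover of $E\times\{\nu=1\}$ provides $V$ and $\kappa$. Since $E$ is convex, we may use the smallest of the corresponding numbers $\lambda$. General vectors $c$ are handled by homogeneity. $\square$

Fix a convex $C^\infty$ function $\chi$ on $\mathbb R$ such that $\chi=0$ on $(-\infty,0]$, $\chi'>0$ on $(0,\infty)$ and $\chi'=1$ on $[1,\infty)$. Then $u-1\le\chi(u)\le\max\{u,0\}$.

**Lemma 3.7.** *There is a convex nondecreasing $C^\infty$ function $g$ on $\mathbb R$, positive on $(0,\infty)$, such that $g(0)=0$ and*
$$u-2\eta_0\le g(u)\le(1+\eta_0)u\qquad(u\ge0).$$
*Moreover, for all small $\varepsilon>0$ the function $\Phi(\varepsilon)=g(\varepsilon^2)$ satisfies*
$$\delta(8\varepsilon)^{1/2}\le\Phi(\varepsilon)\le\delta(32\varepsilon)^{1/4}.\tag{3.8}$$
*In particular, $\Phi(\varepsilon)=o(\varepsilon^4)$ and $\int_0^{\varepsilon_0}\log(1/\Phi(\varepsilon))\,d\varepsilon=\infty$ for every $\varepsilon_0>0$.*

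*Proof.* Put $a_k=\delta(2^{5-k})^{1/2}$ for $k\ge4$. Since $\delta$ is flat, $\sum_kM^ka_k^{1/2}<\infty$ for every $M>0$. Choose $k_0\ge4$ with $\sum_{k\ge k_0}4^ka_k\le\eta_0$, and set
$$g(u)=\eta_0\,\chi(u/\eta_0-1)+\sum_{k\ge k_0}a_k\,\chi(4^ku-1).$$
The series and all its termwise derivatives converge locally uniformly. The assertions about $g$ now follow from the properties of $\chi$.

Let $\varepsilon$ be small. If $2^{1-k}\le\varepsilon<2^{2-k}$, then $\Phi(\varepsilon)\ge a_k\chi(3)\ge\delta(8\varepsilon)^{1/2}$. For the upper bound, note that the first term of $g(\varepsilon^2)$ vanishes and that only the indices with $2^{-k}<\varepsilon$ contribute to the series. Therefore
$$\Phi(\varepsilon)\le\varepsilon^2\,\delta(32\varepsilon)^{1/4}\sum_{k\ge k_0}4^ka_k^{1/2}\le\delta(32\varepsilon)^{1/4}.\qquad\square$$

Choose pairwise nonparallel $\nu$-unit vectors $v_1,v_2,v_3$, none of which is parallel to an element of $V$. By strict convexity, there is $b\in(0,1)$ such that
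$$v_j^*(v)^2<b\qquad\text{for }v\in V\cup\{v_i:i\ne j\},\quad j=1,2,3.\tag{3.9}$$
On $\mathbb R^3\times\mathbb R^2$, define
$$\Theta(y,z)=\theta(y)+g(|z|^2)+\eta_1\sum_{j=1}^3\chi\big(v_j^*(y)^2+q_j(z)-b\big),$$
where $\eta_1>0$ is so small that the last term is at most $\eta_0$ for $|(y,z)|\le2$. The function $\Theta$ is even, convex and $C^\infty$, and $\Theta(0)=0$.

**Lemma 3.8.** *The set $\{\Theta\le1\}$ is the unit ball of a norm on $\mathbb R^5$ that is $C^\infty$ away from the origin and satisfies (2.5) and (N1)–(N3).*

*Proof.* **Step 1: smoothness and (2.5).** For $|x|\le2$ we have $\big|\Theta(x)-|x|^2\big|\le7\eta_0=\eta$. Hence the symmetric convex set $\{\Theta\le1\}$ lies between the Euclidean balls of radii $\sqrt{1-\eta}$ and $\sqrt{1+\eta}$. This gives a norm satisfying the first part of (2.5). Its unit sphere is $\{\Theta=1\}$, and there $\langle\nabla\Theta(x),x\rangle\ge1$ by convexity. Smoothness follows from the implicit function theorem.

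Let $x=(y,z)$ and $x'=(y',z')$ lie in the unit ball, with $\|x-x'\|\ge\varepsilon$. Then $|y-y'|\ge\varepsilon/4$ or $|z-z'|\ge\varepsilon/4$. As in Clarkson's inequality, the superadditivity and convexity of $g$ on $[0,\infty)$ give
$$g\Big(\Big|\frac{z+z'}2\Big|^2\Big)+g\Big(\Big|\frac{z-z'}2\Big|^2\Big)\le g\Big(\frac{|z|^2+|z'|^2}2\Big)\le\frac{g(|z|^2)+g(|z'|^2)}2.$$
By Lemma 3.6(1) and (3.8), the midpoint $\bar x$ of $x$ and $x'$ satisfies, for small $\varepsilon$,
$$1-\Theta(\bar x)\ge\frac{|y-y'|^2}8+\Phi\Big(\frac{|z-z'|}2\Big)\ge\min\Big\{\frac{\varepsilon^2}{128},\Phi\Big(\frac\varepsilon8\Big)\Big\}\ge\delta(\varepsilon)^{1/2}.$$
If $M$ is a Lipschitz constant of $\Theta$ on the unit ball, then $1-\Theta(\bar x)\le M(1-\|\bar x\|)$. Thus $\delta_X(\varepsilon)\ge\delta(\varepsilon)^{1/2}/M\ge\delta(\varepsilon)$ for small $\varepsilon$.

**Step 2: (N1) and (N2).** By (3.3), we have $\Theta(y,-t,-s)=\Theta(y,t,s)\ge\Theta(y,0,s)$. Together with (2.5), this gives (N1). Since $\Theta(y,z)\ge\theta(y)$, we also have
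$$\nu(y)\le\|(y,z)\|.\tag{3.10}$$

Let $\zeta,\zeta'$ be as in (N2), and fix $j$. For $\sigma\ge0$ put $\alpha_\sigma=1/\|(v_j,\sigma\zeta)\|$, so that $\alpha_\sigma\le1$. We have $\alpha_0^2>b$. Otherwise all the terms containing $\chi$ would vanish at $(\alpha_0v_j,0)$, which would give $1=\theta(\alpha_0v_j)\le\alpha_0<1$.

The hypothesis on $\zeta$ and $\zeta'$ yields
$$\Theta(\alpha_\sigma v_j,\alpha_\sigma\sigma\zeta')\le1=\Theta(\alpha_\sigma v_j,\alpha_\sigma\sigma\zeta).$$
In this inequality the terms containing $\theta$ cancel, and those containing $g$ are $o(\sigma^4)$. By (3.9), the summands with index $i\neq j$ vanish for small $\sigma$. Applying the mean value theorem to the remaining summand, dividing by $\sigma^4$ and letting $\sigma\to0$, we obtain
$$\alpha_0^4\,\chi'(\alpha_0^2-b)\,\big(q_j(\zeta')-q_j(\zeta)\big)\le0.$$
This proves (N2).

**Step 3: (N3).** By (3.9), there is $\varepsilon_0>0$ such that $\Theta(v,\zeta)=1+\Phi(|\zeta|)$ for $v\in V$ and $|\zeta|\le\varepsilon_0$. Convexity implies that $\|x\|\le\Theta(x)$ whenever $\Theta(x)\ge1$. Hence
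$$\|(v,\zeta)\|\le1+\Phi(|\zeta|)\qquad(v\in V,\ |\zeta|\le\varepsilon_0).\tag{3.11}$$

Let $B(y,z)=(h(y,z),\beta(y,z))$ be a nonexpansive self-mapping of $K$ fixing $F$, and put
$$w(z)=\max_{y\in E}\nu(h(y,z)-y).$$
Then $w(0)=0$. We show that $w\equiv0$ by a discrete analogue of Osgood's uniqueness argument.

Let $z,z'\in Z$ satisfy $|z-z'|\le\lambda\varepsilon_0$. Given $y\in E$, choose $v\in V$ by Lemma 3.6(2) for the vector $c=h(y,z')-y$. By (3.10) and (3.11),
$$\lambda+\kappa\nu(c)-w(z)\le v^*\big(h(y+\lambda v,z)-h(y,z')\big)\le\|(\lambda v,z-z')\|\le\lambda+\lambda\Phi\Big(\frac{|z-z'|}\lambda\Big).$$
Taking the maximum over $y$, we get
$$\kappa\,w(z')\le w(z)+\Phi(|z-z'|/\lambda).\tag{3.12}$$

For $k\ge1$, let $\sigma_k=\max\{\varepsilon\in[0,\varepsilon_0]:\Phi(\varepsilon)\le(\kappa/2)^k\}$. By (3.12),
$$w(z)\le(\kappa/2)^k\ \text{ and }\ |z-z'|\le\lambda\sigma_k\quad\Longrightarrow\quad w(z')\le(\kappa/2)^{k-1}.\tag{3.13}$$
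By Lemma 3.7,
$$\sum_{k=1}^\infty\sigma_k=\int_0^{\varepsilon_0}\#\{k\ge1:\Phi(\varepsilon)\le(\kappa/2)^k\}\,d\varepsilon\ge\int_0^{\varepsilon_0}\Big(\frac{\log(1/\Phi(\varepsilon))}{\log(2/\kappa)}-1\Big)d\varepsilon=\infty.$$
Given $z\in Z$ and $l\in\mathbb N$, we can therefore choose $n>l$ with $\lambda(\sigma_{l+1}+\dots+\sigma_n)\ge|z|$. Move from $0$ to $z$ along the segment joining them, in successive steps of lengths at most $\lambda\sigma_n,\lambda\sigma_{n-1},\dots,\lambda\sigma_{l+1}$. Then (3.13) gives $w(z)\le(\kappa/2)^l$. Since $l$ is arbitrary, $h(y,z)=y$ on $K$.

It remains to show that $\beta$ does not depend on $y$. Let $y\ne y'$, $a=\|(y-y',0)\|$ and $\zeta=\beta(y,z)-\beta(y',z)$. Nonexpansiveness gives
$$1\ge\Theta\Big(\frac{y-y'}a,\frac\zeta a\Big)\ge\Theta\Big(\frac{y-y'}a,0\Big)+\Phi\Big(\frac{|\zeta|}a\Big)=1+\Phi\Big(\frac{|\zeta|}a\Big).$$
Hence $\zeta=0$. $\square$

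## 4. Proof of the main results

**Proof of Theorem 2.1.** By Lemma 3.1, only density has to be shown. Given $T\in\mathscr M_i(D)$ and $\gamma\in(0,1)$, define
$$S_n(\omega)=\Big(1-\frac\gamma{D_n}\Big)T_n(\omega)+\frac\gamma{D_n}P.$$
Since $F$ is bounded, $\rho_i(S,T)\le C\gamma$ with $C$ independent of $\gamma$. In particular, $S\in\mathscr M_i(D)$. By (3.1) and the convexity of $d(\cdot,F)$, we have $d(\widetilde S_nx,F)\le(1-\gamma/D_n)\,d(x,F)$. Consequently,
$$e_n(S)\le e_1(S)\exp\Big(-\gamma\sum_{k=2}^n\frac1{D_{r(k)}}\Big)\longrightarrow0,$$
and $S\in\mathscr C_r$. $\square$

**Proof of Theorem 2.2.** For $k\in\mathbb N$, let $\mathscr G_k$ be the set of those $S\in\mathscr M_\Omega^{(F)}$ for which there is $a>0$ such that
$$d(\widetilde S_nx,F)\le d(x,F)-a\qquad\text{for all $n$ and all $x\in K$ with }d(x,F)\ge1/k.$$
For such an $S$ and any control, (3.1) gives $e_n(S)\le\max\{1/k,\,e_1(S)-(n-1)a\}$. By Lemma 3.1, $\bigcap_k\mathscr G_k\subset\bigcap_r\mathscr C_r$. It suffices to show that the complement of each $\mathscr G_k$ is porous.

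Let $T\in\mathscr M_\Omega^{(F)}$ and $0<\varepsilon\le1$. Take $G$ and $R$ from Lemma 3.3, put $\gamma=\varepsilon/(2R)$, and define
$$G_\gamma=(1-\gamma)I+\gamma G,\qquad S_n(\omega)=T_n(\omega)\circ G_\gamma.$$
Then $S\in\mathscr M_\Omega^{(F)}$, $\widetilde S_n=\widetilde T_n\circ G_\gamma$ and $\rho_2(S,T)\le\rho_3(S,T)\le\varepsilon/2$. If $d(x,F)\ge1/k$, then
$$d(\widetilde S_nx,F)\le d(G_\gamma x,F)\le d(x,F)-\frac\gamma{2k}.$$
Hence, for $i=2,3$, the $\rho_i$-ball about $S$ of radius $\gamma/(4k)=\varepsilon/(8kR)$ lies in $\mathscr G_k$. It also lies in the $\rho_i$-ball about $T$ of radius $\varepsilon$. $\square$

**Proof of Theorems 2.3 and 2.4.** By Lemmas 3.5 and 3.8, it suffices to derive the conclusions of Theorem 2.3 from (N1)–(N3).

By (N1), the mapping $W(y,z)=(y,-z)$ is an isometry. Therefore $P=\frac12(I+W)$ is a nonexpansive retraction of $K$ onto $F$, and the triple is admissible. By (N1) and convexity, $\|(y,ut,s)\|\le\|(y,t,s)\|$ for $0\le u\le1$. Since $t\mapsto[t]_L$ is nondecreasing and $1$-Lipschitz, each $A_n(\omega)$ is nonexpansive. It fixes $F$, and its values have norm $O(D_n)$. Thus $A^D\in\mathscr M_3(D)$.

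Let $\rho_2(S,A^D)\le1$ and fix $n$. We apply Lemma 3.4 to $B=W\widetilde S_n$ with $L=400D_n$. For $|t|\le L$ we have $W\widetilde A_n(0,t,0)=(0,t,0)$. Hence $\|(0,\beta_1(t)-t,0)\|\le1$, and so $|t-\beta_1(t)|\le2$ by (N1). Now (3.5) gives $|s-\beta_2(s)|\le|s|/(2D_n)$. Since $|\beta_2(s)|\le|s|$, we can write
$$\widetilde S_n(y,t,s)=\big(y,\,-\beta_1(t),\,-\Lambda(s)s\big),\qquad e^{-1/D_n}\le1-\frac1{2D_n}\le\Lambda(s)\le1.\tag{4.1}$$
Iterating (4.1) proves the estimate in (2). If (2.1) fails and $s\ne0$, then the last coordinates of the points $S_n^rx$ alternate in sign and are bounded away from zero. This completes the proof of (2).

For (1), suppose that $\widetilde S_n$ fixes $(y,t,s)$. By (4.1), $s=0$ and $\beta_1(t)=-t$. Assume that $t\neq0$. Since $\beta_1$ is $1$-Lipschitz and $\beta_1(0)=0$, we have $\beta_1(t')=-t'$ for all $t'$ between $0$ and $t$. Choose $s'$ with $0<|s'|\le1$ such that $4s'$ lies between $0$ and $t$. Applying (3.4) to $(4s',s')$ and $(0,0)$, we obtain
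$$4096=8^4\le q_3(-4,\Lambda(s'))\le q_3(4,1)=3651,$$
a contradiction. Hence the fixed point set of $\widetilde S_n$ is $F$. Every almost common fixed point of $S$ is fixed by $\widetilde S_n$, so (1) follows. $\square$

**Proof of Corollary 2.5.** In (1), sufficiency is Theorem 2.1. If (2.1) fails, then in the setting of Theorem 2.3 the set $\{S:\rho_i(S,A^D)<1\}$ is a nonempty open subset of the Baire space $\mathscr M_i(D)$ that misses $\mathscr C_r$.

If $D$ is bounded, then every control satisfies (2.1). If it is unbounded, then there is a control with $D_{r(n)}\ge2^n$ for all $n$. Thus (2) follows from (1).

In (3), integrability of $\log(1/\delta)$ implies (2.2), because $\delta_X$ is nondecreasing and $\delta_X\ge\delta>0$ near zero. So Theorem 2.2 applies. For the converse, use Theorem 2.4 with $D_n=2^n$. $\square$

**Remark 4.1.** The same dichotomy appears for single mappings. Under the hypotheses of Theorem 2.2, Lemma 3.3 exhibits $F$ as the fixed point set of a nonexpansive self-mapping of $K$ with bounded displacement. In the settings of Theorems 2.3 and 2.4 there is no such mapping. Indeed, if $B$ fixes $F$ and has bounded displacement, then letting $L\to\infty$ in (3.5) shows that $B$ fixes $E\times\{0\}\times[-1,1]$.

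The same argument, applied to $WB$, shows that a nonexpansive $B$ which fixes $F$ and lies at finite uniform distance from $W$ sends the coordinate $s$ to $-s$. Its powers therefore diverge at every point with $s\ne0$. Hence the result on generic powers in [2, Theorem 2.5] does not extend to unbounded mappings with the topology of uniform convergence.

**Remark 4.2.** In Theorem 2.3 the dimension of $F$ is the smallest possible. We do not know whether the dimension of $X$ can be lowered to three, or whether a similar example exists with $K=X$.
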